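# An Osgood Criterion for the Regularization of Structured Deep Kernel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured Deep Kernel Networks (SDKNs) are derived from a representer theorem that penalizes the RKHS norm of every layer. We ask whether this penalty limits what the networks can fit when depth and width are free. Let $\omega$ be the modulus of continuity of the feature map of the kernel. We prove that the sum of the squared layer norms controls the capacity if and only if $\int_0^1 dt/\omega(t)=\infty$, which is Osgood's uniqueness condition for differential equations.

This follows from a two-sided formula for the Rademacher complexity, valid for every continuous strictly positive definite radial kernel, with a sharp constant and a bounded error. Under Osgood's condition, penalized least squares over all architectures is universally consistent. Otherwise, for example for the basic Matérn kernel, networks of hidden width one interpolate any number of bounded labels with bounded penalty.

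## 1 Introduction

In kernel methods [16], the norm of the Reproducing Kernel Hilbert Space (RKHS) has two roles. Penalizing it reduces learning to a finite-dimensional problem, and bounding it prevents the model from fitting noise.

The first role extends to compositions of kernel mappings by the representer theorem of Bohn, Rieger and Griebel [1]. On this basis, Wenzel, Santin and Haasdonk [17] introduced SDKNs, which alternate linear layers with optimizable activation functions from a univariate RKHS. They proved universality in the number of centers, the width and the depth, and left the study of the RKHS regularization for future work.

We investigate the second role. Since the activation functions are learned, a network can carry out a computation at a tiny amplitude, where it costs almost nothing, and amplify the result afterwards. Everything thus depends on the price of amplification. For a kernel $k(s,t)=\varphi(|s-t|)$ with $\varphi(0)=1$, put
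$$\omega(t):=\max_{0\le r\le t}\sqrt{2-2\varphi(r)},\qquad I(\delta):=\int_\delta^1\frac{dt}{\omega(t)}. \tag{1}$$
Let $\rho$ be the worst-case Rademacher complexity, capped at one, of all SDKNs with penalty at most $R\geq1$ on $N$ points of a unit ball. Our main result is
$$\int_{N^{-1/2}}^{\rho}\frac{dt}{\omega(t)}=\min\Big\{\frac{R}{2e},\ I(N^{-1/2})\Big\}+O(1),$$
where the error bound depends only on the kernel. Thus the complexity follows the equation $\dot s=\omega(s)$ from the initial value $N^{-1/2}$, with $R/(2e)$ acting as time. It tends to zero exactly when no solution can leave $s=0$, that is, under Osgood's condition [12]
$$\int_0^1\frac{dt}{\omega(t)}=\infty. \tag{O}$$

Section 2 collects background material and related work, and Section 3 introduces the regularized networks. In Section 4 we answer three questions (see also Table 1):

1. Capacity in the size of the penalty: How much can be fitted with a given penalty if the architecture is unrestricted? See Section 4.1.
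2. Capacity in the choice of the kernel: For which kernels does the penalty regularize, and what happens for the others? See Section 4.2.
3. Capacity in the depth of the network: For rough kernels, at which depth does the penalty lose control? See Section 4.3.

| Kernel | $\varphi(r)$ | $\omega(t)$ as $t\to0$ | Memorization penalty $R_N^*$ |
|---|---|---|---|
| Gaussian | $e^{-r^2}$ | $\sqrt2\,t$ | $\frac{e}{\sqrt2}\log N+O(1)$ |
| Quadratic Matérn | $(1+r+r^2/3)e^{-r}$ | $t/\sqrt3$ | $\sqrt3\,e\log N+O(1)$ |
| Matérn, $\nu=1$ | $rK_1(r)$ | $t\sqrt{\log(1/t)}$ | $2e\sqrt{2\log N}+O(1)$ |
| Basic Matérn | $e^{-r}$ | $\sqrt{2t}$ | $O(1)$ |
| Wendland of order 0 | $(1-r)_+$ | $\sqrt{2t}$ | $O(1)$ |

*Table 1: The penalty needed to realize all sign patterns on $N$ points (Theorem 7). Here $K_1$ is the modified Bessel function of the second kind.*

## 2 Kernel methods and Rademacher averages

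### 2.1 Radial kernels on the line

The following assumption is in force throughout.

**Assumption 1.** The kernel $k(s,t)=\varphi(|s-t|)$ is continuous and strictly positive definite on $\mathbb R$, and $\varphi(0)=1$.

We denote its RKHS by $\mathcal H$, with norm $\|\cdot\|$. The reproducing property gives
$$|g(t)|\le\|g\|,\qquad |g(s)-g(t)|\le\|g\|\,\omega(|s-t|). \tag{2}$$
By Bochner's theorem, $\varphi(|t|)=\int e^{\mathrm i\xi t}\,d\mu(\xi)$ for a symmetric probability measure $\mu$ that is not concentrated at zero.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\varphi$. We write $\asymp$ for equality up to constant factors.

### 2.2 Rademacher averages

Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs. For $u\in\mathbb C^N$ and a nonempty bounded set $\mathcal V\subset\mathbb R^N$, put
$$X(u):=\frac1{\sqrt N}\sum_{i=1}^N\epsilon_iu_i,\qquad m(\mathcal V):=\mathbb E\sup_{u\in\mathcal V}X(u).$$
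Univariate functions act on vectors componentwise. We use two standard facts.

- **Contraction** [14, Lemma 26.9]. If each $\psi_i:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz, then $m(\{(\psi_i(u_i))_i:u\in\mathcal V\})\le\Lambda\, m(\mathcal V)$.
- **Concentration** [9]. If $\mathcal V\subset[-1,1]^N$, then $\mathbb P(\sup_{\mathcal V}X>m(\mathcal V)+z)\le e^{-z^2/2}$ for $z\geq0$.

### 2.3 Related work

Layerwise estimates of Rademacher averages are a standard tool for networks with a fixed Lipschitz activation function, in particular the ReLU [11, 5, 13]. Maurer [8] and Chu and Raginsky [3] prove chain rules for composite classes and apply them to kernel machines. These rules assume Lipschitz continuity and lose a constant factor with each application. Our argument also proceeds layer by layer, but has to avoid both restrictions.

For learned activation functions, Zhang and Zhou [18] give bounds involving their Lipschitz constants. Chen, Zhong and Ma [2] penalize a Kolmogorov–Arnold network by a sum of squared RKHS norms. Their rates hold for a given architecture and involve the product of its widths.

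For rough kernels, Follain and Bach [4] study one hidden layer with activation functions from the Brownian RKHS and obtain the dimension-free rate $N^{-1/6}$, up to logarithms. The Brownian kernel ladders of [10] are a deep counterpart, whose Hölder exponent halves with every layer. Their complexity bounds concern ladders that are fixed in advance or chosen from a finite dictionary.

For homogeneous activation functions, weight decay at large depth is analyzed in [6, 15]. The idea of computing at a small scale and amplifying through narrow layers appears there. To our knowledge, no earlier work characterizes the kernels for which layerwise RKHS penalties control the capacity at all depths.

## 3 Regularized Structured Deep Kernel Networks

### 3.1 Setup

A *network* $\theta$ of depth $L\geq1$ realizes a function
$$f_\theta=A_{L+1}\circ g_L\circ A_L\circ\dots\circ g_1\circ A_1:\mathbb R^d\to\mathbb R.$$
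The $A_l$ are matrices of arbitrary compatible sizes, and $g_l$ applies a function $g_l^{(j)}\in\mathcal H$ to the $j$-th coordinate. We write $u_l(x)$ for the output of the layer $A_l$, so that $u_{L+1}=f_\theta$.

The layers belong to the RKHSs of the linear and the single-dimensional kernels of [17]. Their norms in these spaces, and the resulting *penalty*, are
$$a_l:=\|A_l\|_F,\qquad b_l:=\Big(\sum_j\|g_l^{(j)}\|^2\Big)^{1/2},\qquad P(\theta):=\sum_{l=1}^{L+1}a_l^2+\sum_{l=1}^Lb_l^2.$$
This is the regularizer of the representer theorem [1] with the same linear weight on every squared norm. By the Cauchy–Schwarz inequality, every row $j$ satisfies
$$\sum_{j'}|(A_{l+1})_{jj'}|\,\|g_l^{(j')}\|\le a_{l+1}b_l. \tag{3}$$
In particular, $|f_\theta|\le P(\theta)/2$.

A network is an *SDKN with centers* $z_1,\dots,z_M$ if each layer is a kernel expansion in the propagated centers. This means that the rows of $A_l$ lie in the span of the inputs of that layer at the centers, and that $g_l^{(j)}$ lies in the span of the functions $k(\cdot,u_l^{(j)}(z_i))$.

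**Proposition 1.** *For every network and all points $x_1,\dots,x_N$, there is an SDKN with these centers that has the same architecture, the same values at the $x_i$, and no larger penalty.*

*Proof.* Project every row and every activation function orthogonally onto the span just described. This changes no intermediate value at any $x_i$ and increases no norm. ∎

We may therefore work with general networks. Let $\Omega_d$ be the closed Euclidean unit ball of $\mathbb R^d$. Our measure of capacity is
$$\mathfrak R_N(R):=\sup_{d\geq1}\ \sup_{x_1,\dots,x_N\in\Omega_d}\ \mathbb E\sup_{P(\theta)\le R}\frac1N\sum_{i=1}^N\epsilon_if_\theta(x_i).$$
We write $\mathfrak R_{N,L}(R)$ if only depth $L$ is admitted. By Proposition 1, neither quantity changes if we restrict to SDKNs centered at the data.

The *memorization penalty* $R_N^*$ is the infimum of all $R$ for which some $N$ points, in some $\Omega_d$, can be given all labels in $\{-1,1\}^N$ with penalty at most $R$.

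### 3.2 Moduli of the kernel

Our lower and upper bounds use two variants of $\omega$. With $\sigma(r)^2:=\int\sin^2(\xi r)\,d\mu=(1-\varphi(2r))/2$, put
$$\omega_-(t):=\max_{0\le r\le t}\sigma(r)=\tfrac12\omega(2t),\qquad \omega_+(t):=\Big(\int\min\{\xi^2t^2,1\}\,d\mu\Big)^{1/2}.$$
The next lemma shows that they lead to the same integral, without any further regularity of the kernel.

**Lemma 2.**

*(a) On $(0,\infty)$, the function $\omega_+$ is positive and nondecreasing, $\omega_+(t)/t$ is nonincreasing, and $\omega_+/2\le\omega_-\le\omega_+$.*

*(b) We have $\omega(t)\geq ct$ on $(0,6]$. Hence $|I(s)-I(t)|\le C|\log(s/t)|$ for $s,t\in(0,1]$.*

*(c) We have $\big|I(\delta)-\int_\delta^1dt/\omega_+(t)\big|\le C$ for $0<\delta\le1$.*

The proof is deferred to Appendix A.

## 4 Analysis of regularization properties

### 4.1 Capacity in the size of the penalty

#### 4.1.1 Propagation of Rademacher averages

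Fix $N$ and put
$$W(s):=\sqrt N\,\omega_+(s/\sqrt N)=\big\|\min\{|\xi|s,\sqrt N\}\big\|_{L^2(\mu)}.$$
Let $\beta_0:=1$ and $\beta_n:=W(n+1)+4n^{2/3}$ for integers $n\geq1$. It is essential that the leading term carries the constant one.

**Lemma 3** (Activation layer). *Let $n\geq1$, and let $\mathcal V=\mathcal V_0\cup\dots\cup\mathcal V_n$ be a union of nonempty bounded subsets of $\mathbb R^N$ with $m(\mathcal V_p)\le n$ for all $p$. Then*
$$m\big(\operatorname{conv}\{g(u):u\in\mathcal V,\ \|g\|\le1\}\big)\le\beta_n.$$

*Proof.* Taking the convex hull does not change $m$. For $\|g\|\le1$ we have
$$X(g(u))\le\Big\|\frac1{\sqrt N}\sum_i\epsilon_ik(\cdot,u_i)\Big\|=\Big(\int|X(e^{\mathrm i\xi u})|^2\,d\mu(\xi)\Big)^{1/2}.$$
It therefore suffices to bound the norm of $Y_\xi:=\sup_{u\in\mathcal V}|X(e^{\mathrm i\xi u})|$ in $L^2(\mathbb P\otimes\mu)$.

Let $\alpha_j=\pi j/(2n)$ for $j=1,\dots,4n$. Every $z\in\mathbb C$ satisfies $|z|\le q\max_j\operatorname{Re}(e^{\mathrm i\alpha_j}z)$, where $q=1/\cos(\pi/(4n))\le1+1/(2n)$. For fixed $\xi$, put
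$$Z_{p,j}:=\sup_{u\in\mathcal V_p}X(\cos(\xi u+\alpha_j)),\qquad D_\xi:=\max_{p,j}\,(Z_{p,j}-\mathbb EZ_{p,j})_+.$$
Contraction gives $\mathbb EZ_{p,j}\le|\xi|n$. Concentration and a union bound give
$$\mathbb ED_\xi^2\le\int_0^\infty\min\{1,4n(n+1)e^{-z/2}\}\,dz=2+2\log(4n(n+1))\le7n.$$
Since also $Y_\xi\le\sqrt N$, we obtain
$$Y_\xi\le\min\{|\xi|(n+1),\sqrt N\}+\tfrac32D_\xi.$$
By Minkowski's inequality, the required norm is at most $W(n+1)+\frac32\sqrt{7n}\le\beta_n$. ∎

The supremum in $\mathfrak R_N(R)$ runs over all depths and all ways of distributing the penalty among the layers. To handle them at once, we sort the hidden units by a bound on their complexity instead of by their layer. Put
$$\Gamma(s):=W(s+2)+8s^{2/3}.$$
Then $\Gamma$ is nondecreasing, $\Gamma(s)/s$ is nonincreasing, and $\beta_{\lceil s\rceil}\le\Gamma(s)$ for $s\geq1$. To each network we associate the numbers
$$s_1:=\max\{1,a_1\},\qquad s_{l+1}:=\max\{s_l,\ a_{l+1}b_l\,\Gamma(s_l)\}. \tag{4}$$

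**Proposition 4.** *Let $x_1,\dots,x_N\in\Omega_d$ and $S\geq1$. Let $\mathcal V$ consist of the vectors $(f_\theta(x_i))_i$ of all networks, of any depth $L$, with $s_{L+1}\le S$. Then $m(\mathcal V)\le6S$.*

*Proof.* We proceed in three steps.

1. The set $\mathcal G_0:=\{(\langle v,x_i\rangle)_i:|v|\le1\}$ satisfies $m(\mathcal G_0)\le1$. Put $\mathcal G_0^l:=\mathcal G_0$ for all $l\geq0$. For $n\geq1$, put $\mathcal G_n^0:=\{0\}$ and
$$\mathcal G_n^{l+1}:=\operatorname{conv}\Big\{g(u):\|g\|\le1,\ u\in\bigcup_{p=0}^n\frac n{\beta_p}\mathcal G_p^l\Big\}.$$
These are symmetric convex subsets of $[-1,1]^N$ that increase with $l$. Lemma 3 and induction on $l$ show that $m(\mathcal G_n^l)\le\beta_n$ for all $n$ and $l$. Now define
$$\mathcal G_n:=\bigcup_l\mathcal G_n^l,\qquad\mathcal U_n:=\bigcup_{p=0}^n\frac n{\beta_p}\mathcal G_p.$$
Then $\mathcal G_n$ is symmetric and convex, and $m(\mathcal G_n)\le\beta_n$ by monotone convergence. The sets $\mathcal U_n$ increase with $n$, and $g(\mathcal U_n)\subset\mathcal G_n$ whenever $n\geq1$ and $\|g\|\le1$.

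2. We claim that every coordinate of $u_l$, evaluated at the data, lies in $\mathcal U_{\lceil s_l\rceil}$. For $l=1$ it lies in $a_1\mathcal G_0$, so the claim holds. Assume it for $l$, and put $p=\lceil s_l\rceil$ and $n=\lceil s_{l+1}\rceil$. By (3), every coordinate of $u_{l+1}$ lies in $a_{l+1}b_l\mathcal G_p$. By (4), $p\le n$ and $a_{l+1}b_l\beta_p\le n$, so this set is contained in $\mathcal U_n$. This proves the claim, and hence $\mathcal V\subset\mathcal U_{\lceil S\rceil}$.

3. Let $E_p:=(\sup_{\mathcal G_p}X-m(\mathcal G_p))_+$. Concentration gives $\mathbb EE_p^2\le2$. Since $\sum_{p\geq0}\beta_p^{-2}\le5/4$,
$$m(\mathcal U_n)\le n+n\,\mathbb E\max_{p\le n}\frac{E_p}{\beta_p}\le n+n\Big(2\sum_{p\geq0}\beta_p^{-2}\Big)^{1/2}\le3n.$$
The assertion follows from $\lceil S\rceil\le2S$. ∎

The following lemma turns recursions such as (4) into an integral. It is the source of the factor $e$.

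**Lemma 5** (Discrete Osgood inequality). *Let $F:(0,\infty)\to(0,\infty)$ be nondecreasing with $F(t)/t$ nonincreasing. Let $s>0$, $h\geq0$ and $s'=\max\{s,hF(s)\}$. Then*
$$\int_{s/e}^{s'/e}\frac{dt}{F(t)}\le\frac he.$$

*Proof.* We may assume that $q:=s'/s>1$, so that $h=qs/F(s)$. Since $F(t)\geq F(s)\min\{1,t/s\}$, the integral is at most
$$\frac s{F(s)}\int_{1/e}^{q/e}\frac{d\tau}{\min\{1,\tau\}}.$$
The last integral equals $\log q\le q/e$ if $q\le e$, and it equals $q/e$ otherwise. ∎

#### 4.1.2 Deep construction of an amplifier

A *chain* is a composition $G=A_{L+1}\circ g_L\circ\dots\circ A_2\circ g_1$ in which all dimensions equal one. Its penalty $P(G)$ is the sum of the squared norms of its layers.

**Lemma 6** (Amplification module).

*(a) For any $s_1,\dots,s_{L+1}>0$, there are a chain $G$ of depth $L$ and $t\in(0,s_1]$ with*
$$G(\pm t)=\pm s_{L+1},\qquad P(G)\le2\sum_{l=1}^L\frac{s_{l+1}}{\omega_-(s_l)}.$$

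*(b) For $0<\delta\le\eta$, there are a chain $G$ and $t\in(0,\delta]$ with*
$$G(\pm t)=\pm\eta,\qquad P(G)\le2e\int_{\delta/2}^{6\eta}\frac{dr}{\omega(r)}.$$

*Proof.* (a) For $l\le L$, choose $t_l\in(0,s_l]$ with $\sigma(t_l)=\omega_-(s_l)$. Put $t_{L+1}=s_{L+1}$ and $t=t_1$. The function
$$\psi_l:=\frac{k(\cdot,t_l)-k(\cdot,-t_l)}{2\sigma(t_l)}$$
has norm one and satisfies $\psi_l(\pm t_l)=\pm\sigma(t_l)$. With $h_l=t_{l+1}/\sigma(t_l)$, set $g_l=\sqrt{h_l}\,\psi_l$ and $A_{l+1}=\sqrt{h_l}$. These two layers map $\pm t_l$ to $\pm t_{l+1}$ and contribute $2h_l\le 2s_{l+1}/\omega_-(s_l)$ to the penalty.

(b) Let $L=\lceil\log(\eta/\delta)\rceil+1$ and $\tau\in[0,1]$. Apply (a) with $s_l=\delta e^{l-1-\tau}$ for $l\le L$ and $s_{L+1}=\eta$. Then $s_1\le\delta$ and $s_{l+1}\le es_l$, so $P(G)\le2e\sum_{l\le L}s_l/\omega_-(s_l)$. The mean of this sum over $\tau$ is
$$\int_{\delta/e}^{\delta e^{L-1}}\frac{ds}{\omega_-(s)}\le\int_{2\delta/e}^{2e\eta}\frac{dr}{\omega(r)}\le\int_{\delta/2}^{6\eta}\frac{dr}{\omega(r)}.$$
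Hence some $\tau$ gives the claim. ∎

Chains give lower bounds on the capacity. Let $x_1,\dots,x_N$ be the unit vectors of $\mathbb R^N$, and let $G(\pm t)=\pm\eta$. For any signs $\epsilon_i$, precede $G$ by the row $A_1=t(\epsilon_1,\dots,\epsilon_N)$. The resulting network satisfies
$$f_\theta(x_i)=\eta\,\epsilon_i\quad\text{for all }i,\qquad P(\theta)=Nt^2+P(G). \tag{5}$$

#### 4.1.3 The capacity formula

**Theorem 7** (Capacity for unbounded depth and width). *For all $N\geq1$ and $R\geq1$, the number $\rho:=\min\{1,\mathfrak R_N(R)\}$ satisfies*
$$\Big|\,I(\rho)-\Big(I(N^{-1/2})-\frac R{2e}\Big)_+\Big|\le C. \tag{6}$$
*Moreover, $|R_N^*-2e\,I(N^{-1/2})|\le C$.*

*Proof.* Write $\delta=N^{-1/2}$.

*Lower bound on $\rho$.* Let $\eta\in[\delta,1]$. By Lemma 6(b), Lemma 2(b) and (5), all label vectors in $\{-\eta,\eta\}^N$ are realized with penalty at most
$$2e\,(I(\delta)-I(\eta))+C_1, \tag{7}$$
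where $C_1$ depends only on $\varphi$. If $R\geq C_1$, choose $\eta$ with $I(\eta)=(I(\delta)-(R-C_1)/(2e))_+$. Then $\rho\geq\eta$.

If $1\le R<C_1$, use Lemma 6(a) with $L=1$, $s_1=\delta/2$ and $s_2=\omega_-(s_1)/4$. The penalty in (5) is then at most $3/4$, so $\rho\geq s_2\geq c\delta$ and $I(\rho)\le I(\delta)+C$. In both cases,
$$I(\rho)\le\Big(I(\delta)-\frac R{2e}\Big)_++C.$$

*Upper bound on $\rho$.* Let $P(\theta)\le R$ and apply Lemma 5 with $F=\Gamma$ to every step of (4). The passage from $1$ to $s_1$ is also such a step, with $h=a_1/\Gamma(1)\le a_1$. Summation gives
$$\int_{1/e}^{s_{L+1}/e}\frac{dt}{\Gamma(t)}\le\frac1e\Big(a_1+\sum_{l=1}^La_{l+1}b_l\Big)\le\frac{R+1}{2e}.$$
As $\Gamma$ grows at most linearly, there is $S\geq1$ with $\int_{1/e}^{S/e}dt/\Gamma(t)=(R+1)/(2e)$. Every network with penalty at most $R$ has $s_{L+1}\le S$, so Proposition 4 yields $\mathfrak R_N(R)\le6S\delta$. With $T:=\min\{S/e,\sqrt N\}$ we obtain $\rho\le6eT\delta$, and thus $I(\rho)\geq I(T\delta)-C$.

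For $1/e\le t\le\sqrt N$, Lemma 2(a) gives $W(t)\geq\omega_+(1)t$ and $W(t+2)\le(1+2/t)W(t)$. Therefore
$$0\le\frac1{W(t)}-\frac1{\Gamma(t)}\le\frac2{tW(t)}+\frac{8t^{2/3}}{W(t)^2}\le Ct^{-4/3}.$$
This bound is integrable and independent of $N$. Together with Lemma 2(c), it gives
$$\frac{R+1}{2e}\geq\int_{1/e}^T\frac{dt}{W(t)}-C=\int_{\delta/e}^{T\delta}\frac{dt}{\omega_+(t)}-C\geq I(\delta)-I(T\delta)-C'.$$
Hence $I(\rho)\geq I(\delta)-R/(2e)-C$. Since also $I(\rho)\geq0$, this proves (6).

*Memorization.* Taking $\eta=1$ in (7) bounds $R_N^*$ from above. Conversely, if all sign patterns on some $N$ points are realized with penalty at most $R$, where $R\geq1$, then $\rho=1$. In that case (6) gives $R\geq2eI(\delta)-C$. ∎

**Remark 8.**

1. If $\varphi(r)=1-\kappa^2r^2/2+O(r^3)$, then $I(\delta)=\kappa^{-1}\log(1/\delta)+O(1)$. Formula (6) becomes
$$\min\{1,\mathfrak R_N(R)\}\asymp\min\Big\{1,\frac{e^{\kappa R/(2e)}}{\sqrt N}\Big\}.$$
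The exponential is also what one gets by maximizing the product of the layers' Lipschitz bounds. Learning the activation functions and the architecture thus costs only a constant factor more.

2. For the Matérn kernel with $\nu=1$, we have $\omega(t)^2=t^2(\log(1/t)+O(1))$ and $I(\delta)=2\sqrt{\log(1/\delta)}+O(1)$. Its feature map is not Lipschitz continuous, but (O) holds. Together with item 1, this gives the first three rows of Table 1.

3. Using few centers, as proposed in [17], does not reduce the capacity. In (5), add one input coordinate and append the entry $t$ to $A_1$, which at most doubles $a_1^2$. The points $\pm t_l$ are then the images of the two fixed centers $\pm(0,\dots,0,1)$. Theorem 7 therefore remains true if the activation layers may use only two prechosen centers.

### 4.2 Capacity in the choice of the kernel

If (O) fails, amplification from arbitrarily small scales has a bounded price. This affects all data sets, in every dimension.

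**Theorem 9** (Interpolation with bounded penalty). *Assume that (O) fails. Let $\eta>0$ and $R>2e\int_0^{6\eta}dt/\omega(t)$. Then for all $d$ and $N$, all distinct $x_1,\dots,x_N\in\mathbb R^d$ and all $y_1,\dots,y_N\in[-\eta,\eta]$, there is an SDKN of hidden width one with $f_\theta(x_i)=y_i$ and $P(\theta)\le R$.*

*Proof.* Choose $\gamma\in(0,1]$ with $3\gamma+2e\int_0^{6\eta}dt/\omega(t)\le R$. Choose $v\in\mathbb R^d$ with $|v|^2\le\gamma$ such that the numbers $\langle v,x_i\rangle$ are distinct. Let $\lambda_{\min}>0$ be the smallest eigenvalue of their kernel matrix, and choose $0<\delta\le\eta$ with $N\delta^2/\lambda_{\min}\le\gamma^2$.

Let $G$ be the chain of Lemma 6(b). By the intermediate value theorem, there are $p_i\in[-\delta,\delta]$ with $G(p_i)=y_i$. The kernel interpolant $g$ with $g(\langle v,x_i\rangle)=p_i$ satisfies $\|g\|^2\le N\delta^2/\lambda_{\min}\le\gamma^2$.

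Precede $G$ by the three layers $v^\top$, $g/\sqrt\gamma$ and $\sqrt\gamma$, in this order. Each has squared norm at most $\gamma$, and the resulting network interpolates the data. Proposition 1 turns it into an SDKN. ∎

For an arbitrary kernel, the same construction with $\gamma=\eta=1$ has penalty at most $2eI(\sqrt{\lambda_{\min}/N})+C$. For the Matérn kernel of order $\nu$ and equispaced points in $[-1,1]$, one has $\lambda_{\min}\geq cN^{-2\nu}$ [16, Chapter 12]. The orders of growth for the Matérn kernels in Table 1 are thus attained already for $d=1$.

**Theorem 10** (Osgood criterion). *For every $R>0$ and $d\geq1$, the following statements are equivalent:*

1. *The kernel satisfies (O).*
2. *$\mathfrak R_N(R)\to0$ as $N\to\infty$.*
3. *The set $\{f_\theta:P(\theta)\le R\}$ is relatively compact in $C(\Omega_d)$.*

*Proof.* If (O) fails, then Theorem 9 applies for some $\eta>0$. Hence $\mathfrak R_N(R)\geq\eta$ for all $N$, and the set in statement 3 is not equicontinuous.

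Now assume (O). Statement 2 follows from (6), applied with $\max\{1,R\}$. For statement 3, let $P(\theta)\le R$ and $x\neq x'$, and put
$$s_1=\tfrac12\sqrt R\,|x-x'|,\qquad s_{l+1}=\max\{s_l,\ a_{l+1}b_l\,\omega_+(s_l)\}.$$
By (2), (3) and $\omega(2s)\le2\omega_+(s)$, every coordinate of $u_l(x)-u_l(x')$ has absolute value at most $2s_l$. Lemma 5 gives
$$\int_{s_1/e}^{s_{L+1}/e}\frac{dt}{\omega_+(t)}\le\frac R{2e}.$$
By (O) and Lemma 2(c), the integral of $1/\omega_+$ diverges at zero. Hence $s_{L+1}\to0$ as $|x-x'|\to0$, uniformly in $\theta$. Since $|f_\theta|\le R/2$, the Arzelà–Ascoli theorem applies. ∎

The next two statements describe the consequences for learning on the two sides of the criterion. Their proofs are given in Appendix A.

**Corollary 11** (Universal consistency). *Assume (O). Let $(x_i,y_i)$ be independent samples from any distribution on $\Omega_d\times[-1,1]$. Let $\lambda_N\to0$ with $\lambda_NI(N^{-1/2})\geq1$ for large $N$. Let $\hat\theta_N$ be a measurably chosen network that minimizes*
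$$\frac1N\sum_{i=1}^N(f_\theta(x_i)-y_i)^2+\lambda_NP(\theta)$$
*over all depths and widths, up to an error $\lambda_N$. Then the expected squared $L^2$ distance between $f_{\hat\theta_N}$, clipped to $[-1,1]$, and the regression function tends to zero.*

For a data set $D$ with distinct inputs and labels $\pm1$ of both signs, let $P(D)$ be the infimum of the penalties of all interpolating networks. Let $\Delta(D)$ be the smallest distance between two inputs with different labels.

**Proposition 12** (A common limit for binary data). *Assume that (O) fails. Then there is a constant $\Psi<\infty$, depending only on the kernel, such that $P(D)\le\Psi$ for all such $D$, and $P(D_N)\to\Psi$ whenever $\Delta(D_N)\to0$.*

For example, draw the inputs uniformly from $\Omega_d$. Labels given by the sign of the first coordinate and labels given by fair coin flips then have, almost surely, the same limiting penalty.

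### 4.3 Capacity in the depth of the network

We now consider the Matérn kernels of order $\nu<1$ and kernels with the same behavior at zero. The basic Matérn kernel and the Wendland kernel of order 0 correspond to $\nu=1/2$.

**Assumption 2.** There is $\nu\in(0,1)$ with $\omega(t)\asymp t^\nu$ on $(0,1]$.

**Theorem 13** (Capacity for given depth). *Under Assumption 2, for every $R>0$,*
$$\mathfrak R_{N,L}(R)\asymp N^{-\nu^L/2}\qquad\text{for all }N,L\geq1,$$
*with constants depending only on $R$ and $\varphi$. In particular, $\mathfrak R_{N,L_N}(R)\to0$ if and only if*
$$\frac{\log\log N}{\log(1/\nu)}-L_N\to\infty.$$

*Proof.* In this proof, constants may depend on $R$.

For the upper bound, put $\tau_l=s_l/\sqrt N$ with $s_l$ from (4). Since $s_l\geq1$, we have $\Gamma(s_l)/\sqrt N\le\omega_+(3\tau_l)+8\tau_l$. By Lemma 2(a), there is thus $B\geq1$ such that $\tau_1\le BN^{-1/2}$, and $\tau_{l+1}\le B\tau_l^\nu$ whenever $\tau_l\le1$.

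Let $Q=B^{1/(1-\nu)}$. If $QN^{-\nu^L/2}\le1$, induction gives $\tau_{l+1}\le QN^{-\nu^l/2}$ for $0\le l\le L$. Proposition 4 then gives $\mathfrak R_{N,L}(R)\le6QN^{-\nu^L/2}$. Otherwise the bound $\mathfrak R_{N,L}(R)\le R/2$ suffices.

For the lower bound, we may assume $R\le1$. Apply Lemma 6(a) to
$$s_1=\sqrt{R/(2N)},\qquad s_{l+1}=2^{l-L-3}R\,\omega_-(s_l).$$
All $s_l$ are at most one, and the penalty in (5) is at most $R/2+R/2$. Hence $\mathfrak R_{N,L}(R)\geq s_{L+1}$. Since $\omega_-(s)\geq cs^\nu$ on $(0,1]$,
$$\log s_{L+1}\geq\nu^L\log s_1+\sum_{j=0}^{L-1}\nu^j\log(c\,2^{-j-3}R)\geq-\frac{\nu^L}2\log N-C.\qquad∎$$

**Remark 14.**

1. The critical depth is small. For $\nu=1/2$, $N=10^6$ and $L=4$, the factor $N^{-\nu^L/2}$ is already about $0.65$.

2. In the lower bound, the squared layer norms of the chain are dominated by a geometric sequence. Replacing the squares in $P$ by any other positive power therefore does not restore control at all depths.

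3. On $[-1,1]$, the unit ball of the Brownian RKHS consists of restrictions of functions with uniformly bounded basic Matérn norm. For inputs in the unit ball, Lemma 3 with $n=1$ and $\mathcal V_0=\mathcal V_1=\mathcal G_0$ thus bounds the Rademacher complexity of the mixtures of ridge functions in [4] by $CN^{-1/4}$. This improves the dimension-free exponent $1/6$ obtained there.

## 5 Conclusion and Outlook

We determined how the RKHS penalty of the deep kernel representer theorem limits the capacity of SDKNs. Uniformly over all architectures, the Rademacher complexity is governed by the integral of $1/\omega$, and the penalty regularizes exactly when this integral diverges. The Gaussian kernel and the Matérn kernels with $\nu\geq1$ need no further restriction on the architecture. For the Matérn kernels with $\nu<1$ and the Wendland kernel of order 0, control is lost at a depth of order $\log\log N$.

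Two limitations suggest further work. First, the sharp constant in Theorem 7 refers to the worst case over all input dimensions, and the capacity in a fixed dimension may be smaller. Second, Theorem 9 excludes uniform convergence bounds based on the penalty alone, but it does not show that a particular minimizer or training algorithm generalizes badly. It would be interesting to know whether gradient descent finds the small intermediate amplitudes on which the construction relies.

## A Further proofs

*Proof of Lemma 2.* (a) Positivity holds because $\mu$ is not concentrated at zero. Both monotonicity properties hold for the integrand, and $\omega_-\le\omega_+$ follows from $\sin^2x\le\min\{x^2,1\}$. Moreover,
$$\omega_-(t)^2\geq\frac1t\int_0^t\sigma(r)^2\,dr=\int\frac12\Big(1-\frac{\sin2\xi t}{2\xi t}\Big)d\mu\geq\frac14\,\omega_+(t)^2.$$
For the last inequality, use $|\sin|\le1$ if $|\xi t|\geq1$, and use $\sin y/y\le1-y^2/6+y^4/120$ otherwise.

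(b) For $t\le6$, part (a) gives $\omega(t)=2\omega_-(t/2)\geq\omega_+(t/2)\geq\omega_+(3)\,t/6$.

(c) We have $\int_\delta^1dt/\omega_-(t)=\int_{2\delta}^2dt/\omega(t)$, which differs from $I(\delta)$ by a bounded amount by (b). It remains to show that the nonnegative function $1/\omega_--1/\omega_+$ is integrable on $(0,1]$.

Put $p(s):=\mu(\{|\xi|>1/s\})$. Fubini's theorem gives
$$K(t):=\frac{\omega_+(t)^2}{t^2}=\int_t^\infty\frac{2p(s)}{s^3}\,ds,\qquad E(t):=\int\min\{\xi^4t^4,1\}\,d\mu=t^4\int_t^\infty\frac{4p(s)}{s^5}\,ds.$$
Since $\min\{x^2,1\}-\sin^2x\le\min\{x^4,1\}$, we have $\omega_+^2-\omega_-^2\le E$. With (a), this yields for $t\le1$
$$\frac1{\omega_-(t)}-\frac1{\omega_+(t)}\le\frac{2E(t)}{\omega_+(t)^3}\le\frac{2t}{K(t)^{3/2}}\Big(1+\int_t^1\frac{4p(s)}{s^5}\,ds\Big).$$
We integrate over $t\in(0,1]$ and use $K(t)\geq K(s)$ for $t\le s$. The result is at most
$$K(1)^{-3/2}+\int_0^1\frac{4p(s)}{s^3K(s)^{3/2}}\,ds=K(1)^{-3/2}+2\int_0^1\frac{-K'(s)}{K(s)^{3/2}}\,ds\le K(1)^{-3/2}+4K(1)^{-1/2}.\qquad∎$$

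*Proof of Corollary 11.* Comparison with the zero network gives $P(\hat\theta_N)\le R_N:=1+1/\lambda_N$. For large $N$ we have $R_N\le1+I(N^{-1/2})$, so $I(N^{-1/2})-R_N/(2e)\to\infty$. By Theorem 7, $\mathfrak R_N(R_N)\to0$.

Write $\mathcal L$ for the population squared loss and $\bar f$ for the clipped function. Clipping does not increase the empirical loss, and the clipped loss is 4-Lipschitz in the prediction. By symmetrization [14, Lemma 26.2] and contraction, the expected supremum of population loss minus empirical loss over the clipped networks with penalty at most $R_N$ is at most $8\mathfrak R_N(R_N)$. Thus every fixed network $\theta$ satisfies
$$\mathbb E\,\mathcal L(\bar f_{\hat\theta_N})\le\mathcal L(f_\theta)+\lambda_N(P(\theta)+1)+8\,\mathfrak R_N(R_N).$$

The space $\mathcal H$ contains all translates of the continuous nonpolynomial function $\varphi(|\cdot|)$. Hence networks of depth one are dense in $C(\Omega_d)$ [7], and $\inf_\theta\mathcal L(f_\theta)$ equals the loss of the regression function. The excess loss is the squared $L^2$ distance to that function, so the claim follows. ∎

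*Proof of Proposition 12.* Let $\psi(\delta)$ be the infimum of the penalties of univariate networks with $f(0)=-1$ and $f(t)=1$ for some $t\in(0,\delta]$. The function $\psi$ is nonincreasing, and it is bounded by Theorem 9. Put $\Psi:=\lim_{\delta\to0}\psi(\delta)$. It suffices to prove
$$\psi(\Delta(D))\le P(D)\le\Psi.$$

For the first inequality, restrict an interpolating network to the line $t\mapsto x+tv$ through a closest pair with different labels. Here $x$ has label $-1$, and the unit vector $v$ points to the other input. The first layer becomes $t\mapsto A_1x+tA_1v$, where $|A_1v|\le a_1$. The shift $A_1x$ can be absorbed into $g_1$, because translations are isometries of $\mathcal H$.

For the second inequality, fix $\gamma\in(0,1]$ and choose $v$ and $\delta$ as in the proof of Theorem 9, with $\eta=1$. Replace $G$ by a univariate network with $f(0)=-1$, $f(t)=1$ for some $t\in(0,\delta]$, and penalty at most $\psi(\delta)+\gamma$. Take $p_i\in\{0,t\}$ according to the label $y_i$. Merging the scalar layer $\sqrt\gamma$ with the first linear layer of this network does not increase the penalty. Hence $P(D)\le\Psi+4\gamma$, and we let $\gamma\to0$. ∎
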